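# A Residue Proof of the Performance Formulas for Single and Double-Integrator Networks over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oral, Mallada and Gayme expressed in closed form the output energy of single and double-integrator networks after an impulse. Their result concerns weighted digraphs with a globally reachable node, outputs that vanish at consensus, and input-output stable closed loops, with feedback in both position and velocity in the double-integrator case. This paper gives a short proof of the complete result, including arbitrary Jordan blocks and all explicit coefficients. The four scalar product formulas of the original are obtained at once, as a double residue against the kernel $-1/(z+s)$. No state-space realization, matrix exponential or higher derivative is needed. Under the same hypotheses, the scalar products are also the Taylor coefficients of one explicit rational function, which does not involve the closed-loop roots.

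**Index Terms.** $\mathcal L_2$ norm, $\mathcal H_2$ norm, directed graph, performance, residues.

## I. Introduction

A network that reaches agreement may still make large excursions when it is disturbed. The energy of a suitable output measures these excursions, and has been used to study coherence in consensus networks [3] and synchronization cost in power grids [4]. On an undirected graph the Laplacian has an orthonormal eigenbasis, so this energy reduces to scalar products of scalar modes.

Directed graphs need not admit such a basis. Explicit results were obtained for normal Laplacians [5], [6] and for diagonalizable ones [7]. Oral, Mallada and Gayme [1, Theorems 1 and 2] then treated every digraph with a globally reachable node. These two theorems are the main result of [1] and underlie its study of edge directionality, a subject pursued in [2].

The proof in [1] first reduces the metric to scalar products between the entries of triangular Toeplitz blocks. It expands the double-integrator entries in partial fractions by repeated differentiation and the Leibniz rule. It then builds three Jordan realizations, exponentiates them, and integrates the resulting time responses in four cases. We know of no simpler earlier proof of the full statement. This paper makes the following contributions, under the graph, gain and output assumptions of Section II.

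1. We prove both theorems of [1] by a single residue computation (Theorem 1). The initial reduction is the same as in [1] and is reproved here. The realizations, the explicit time responses and the four integrations are eliminated.
2. We show that input-output stability, which [1] uses implicitly, is exactly what makes the observable blocks stable, whatever their sizes (Proposition 1).
3. For stable blocks, we deduce from the same integral a formula that does not distinguish simple from repeated roots (Theorem 2). This supplement is not needed for the first contribution.

The idea is to integrate over time before examining the poles. Inside the Laplace inversion integral, time appears only through $e^{st}$. The only time integral left is therefore $\int_0^\infty e^{(z+s)t}dt=-1/(z+s)$, whatever the multiplicities. All the constants of [1] then come from the binomial series.

The tools are classical. Our contour identity is a scalar form of Krein's formula for Sylvester equations [8, Ch. I]. Residue evaluations of $\mathcal H_2$ products are common in model reduction, see e.g. [9], and higher-order poles are treated in [10]. The single-integrator formula amounts to the Pascal matrix solution of a Lyapunov equation with Jordan blocks [11]. Reading Jordan blocks as Taylor coefficients of a kernel is the viewpoint of bivariate matrix functions [12]. None of these results, and no lemma of [1], is assumed below.

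Section II fixes the models, and Section III gives the block form and the stability criterion. Section IV proves the main result. Section V derives the root-free formula, and Section VI concludes.

## II. Network Models and Performance Metrics

### A. Network Dynamics

Let $L$ be the Laplacian of a digraph on $n$ nodes with positive edge weights and a globally reachable node. We use one standard fact about such graphs [13]: zero is an algebraically simple eigenvalue of $L$, with eigenvector $\mathbf 1$, and every other eigenvalue has positive real part.

The single-integrator network is
$$\dot{\mathbf x}=-L\mathbf x+\mathbf w, \tag{1}$$
and the double-integrator network is
$$\ddot{\mathbf x}+(k_dI+\gamma_dL)\dot{\mathbf x}+(k_pI+\gamma_pL)\mathbf x=\mathbf w. \tag{2}$$
For a real matrix $C$, the output is the position output $\mathbf y=C\mathbf x$ or, for (2) only, the velocity output $\mathbf y=C\dot{\mathbf x}$. The two standing assumptions of [1] remain in force throughout.

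**Assumption 1.** The gains in (2) are nonnegative, with $k_p+\gamma_p>0$ and $k_d+\gamma_d>0$.

**Assumption 2.** $C\mathbf 1=\mathbf 0$.

### B. Performance Metrics

The network starts at rest and receives the input $\mathbf w_0\delta(t)$, where $\mathbf w_0\in\mathbb R^n$. The metric is
$$P=\int_0^\infty \mathbf y(t)^*\mathbf y(t)\,dt .$$
For both networks, the transfer function from $\mathbf w$ to $\mathbf y$ is
$$T(s)=r(s)\,C\,[\,g(s)^{-1}I+f(s)L\,]^{-1},\qquad f(s)=\gamma_p+\gamma_ds. \tag{3}$$
For (1) we take $g(s)^{-1}=s$, $\gamma_p=1$ and $\gamma_d=0$. For (2) we take $g(s)^{-1}=s^2+k_ds+k_p$. The position output has $r(s)=1$ and the velocity output has $r(s)=s$.

A rational function is (input-output) *stable* if its poles lie in $\operatorname{Re}s<0$, and a polynomial is *Hurwitz* if its roots do. We write $F(t)$ for the impulse response of $F(s)$, and
$$\langle F,G\rangle=\int_0^\infty\overline{G(t)}F(t)\,dt .$$
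The transform of $\overline{G(t)}$ is $G^\dagger(z)=\overline{G(\bar z)}$. We use the conventions $\mathbf j^2=-1$ and $0^0=1$.

## III. Block Form of the Closed-Loop Dynamics

Write $L=RJR^{-1}$ in Jordan form. The blocks are $J_k=\lambda_kI+S_k$ for $k=1,\dots,m$, where $S_k$ is the upper shift of size $n_k$ and $J_1=0$ is scalar. Let $R_k$ and $Q_k$ be the matching block columns of $R$ and block rows of $R^{-1}$. The observable indices form the set
$$\mathcal N_{obsv}=\{k: CR_k\ne0\},$$
which does not contain $1$ by Assumption 2. For $\sigma\geq 1$ define
$$\chi_k=g^{-1}+\lambda_kf,\qquad h^{(k)}_\sigma=\frac{r\,(-f)^{\sigma-1}}{\chi_k^{\sigma}}. \tag{4}$$
Each $h^{(k)}_\sigma$ is strictly proper.

**Lemma 1.** *Let $H_k$ be the upper triangular $n_k\times n_k$ matrix with entries $[H_k]_{pq}=h^{(k)}_{q-p+1}$ for $p\le q$. Then*
$$T=\sum_{k\in\mathcal N_{obsv}}CR_kH_kQ_k. \tag{5}$$

*Proof.* In the Jordan basis, the matrix inverted in (3) has blocks $\chi_kI+fS_k$. Since $S_k$ is nilpotent, the geometric series gives
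$$r(\chi_kI+fS_k)^{-1}=\sum_{\sigma=1}^{n_k}h^{(k)}_\sigma S_k^{\sigma-1}=H_k. \qquad\blacksquare$$

### A. Input-Output Stability

**Proposition 1.** *$T$ is stable if and only if $\chi_k$ is Hurwitz for every $k\in\mathcal N_{obsv}$. This always holds for (1).*

*Proof.* Sufficiency follows from (5). Conversely, let $T$ be stable, let $k\in\mathcal N_{obsv}$, and let $\mathbf c$ be the first nonzero column of $CR_k$. The corresponding column of $TR_k=CR_kH_k$ is $\mathbf c\,r/\chi_k$, so $r/\chi_k$ is stable. Assumption 1 and $\operatorname{Re}\lambda_k>0$ give $\operatorname{Re}\chi_k(0)>0$. Hence $r$ cancels no root, and $\chi_k$ is Hurwitz. For (1), $\chi_k=s+\lambda_k$ is Hurwitz for all $k\ge2$. $\blacksquare$

**Remark 1.** For diagonalizable $L$, this criterion is [1, Proposition 3]. The argument there relies on linear independence of the observable vectors $CR_k$, which fails if, for example, $C$ has one row and two indices are observable. The proof above does not need it.

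## IV. Performance over Digraphs with a Globally Reachable Node

The following identity is the only integration needed for the main result. Note that any finite subset of the open left half-plane is enclosed by a circle that lies in that half-plane and is centered on the real axis.

**Lemma 2.** *Let $F$ and $G$ be strictly proper rational functions. Suppose that their poles are enclosed by a positively oriented circle $\Gamma$ lying in $\operatorname{Re}s<0$. Then*
$$\int_0^\infty G(t)F(t)\,dt=\frac1{(2\pi\mathbf j)^2}\oint_\Gamma\oint_\Gamma\frac{-G(z)F(s)}{z+s}\,ds\,dz. \tag{6}$$

*Proof.* Laplace inversion gives $F(t)=\frac1{2\pi\mathbf j}\oint_\Gamma F(s)e^{st}ds$, and likewise for $G$. On $\Gamma\times\Gamma$, $\operatorname{Re}(z+s)$ is bounded above by a negative constant. By Fubini's theorem we may integrate $e^{(z+s)t}$ over $t$ first. $\blacksquare$

Let $\tilde Q$ stack $Q_2,\dots,Q_m$, and put
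$$\Sigma_Q=\tilde Q\mathbf w_0\mathbf w_0^*\tilde Q^*,\qquad \nu^{kl}=R_k^*C^*CR_l .$$
Define $\Psi=[\Psi_{kl}]_{2\le k,l\le m}$ by
$$[\Psi_{kl}]_{qb}=\sum_{p=1}^q\sum_{a=1}^b\nu^{kl}_{pa}\,\big\langle h^{(l)}_{b-a+1},h^{(k)}_{q-p+1}\big\rangle. \tag{7}$$
If $k$ or $l$ is unobservable, then $\nu^{kl}=0$ and we set $\Psi_{kl}=0$. In the notation of [1], $\nu^{kl}_{pa}$ is $\nu_{d_k+p,d_l+a}$ and $h^{(k)}_{q-p+1}$ is $\tilde h^{(k)}_{pq}$.

Since $\deg\chi_k\le2$, all roots of $\chi_k$ have the same multiplicity $e_k\in\{1,2\}$.

**Theorem 1 (Closed-Form Performance).** *Consider network (1) or (2) under Assumptions 1 and 2.*

*1) If $T$ is stable, then $P=\operatorname{tr}(\Sigma_Q\Psi)$.*

*2) Let $\chi_k$ and $\chi_l$ be Hurwitz, as they are for observable $k,l$ when $T$ is stable. For $\sigma,\kappa\ge1$, put $M=e_k\sigma$ and $N=e_l\kappa$. Then*
$$\big\langle h^{(l)}_\kappa,h^{(k)}_\sigma\big\rangle=(-1)^{M+N+\sigma+\kappa}\sum_{\mu,\rho}\sum_{\zeta=1}^{M}\sum_{\eta=1}^{N}\frac{\Phi_{\zeta\eta}(M,N)\,\overline{c^{(k)}_\zeta(\mu,\sigma)}\,c^{(l)}_\eta(\rho,\kappa)}{(\bar\mu+\rho)^{M+N-\zeta-\eta+1}}, \tag{8}$$
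*where $\mu$ and $\rho$ run over the distinct roots of $\chi_k$ and $\chi_l$, respectively, and*
$$\Phi_{\zeta\eta}(M,N)=(-1)^{1-\zeta-\eta}\binom{M+N-\zeta-\eta}{M-\zeta}.$$

*3) For a root $\mu$ of $\chi_k$, the coefficients $c_i=c^{(k)}_i(\mu,\sigma)$ with $1\le i\le\sigma$ are*
$$c_i=\binom{\sigma-1}{i-1}\theta_{i-1}f(\mu)^{\sigma-i}\qquad\text{if $\mu$ is the only root,} \tag{9}$$
$$c_i=\sum_{j=0}^{i-1}\tau(j,i)\,\theta_j\,\frac{f(\mu)^{\sigma-j-1}}{(\mu-\mu')^{\sigma+i-j-1}}\qquad\text{if $\mu'\ne\mu$ is another root.} \tag{10}$$
*Here $\tau(j,i)=(-1)^{i-j-1}\binom{i-1}{j}\binom{\sigma+i-j-2}{i-1}$. For the position output, $\theta_j=\gamma_d^{\,j}$. For the velocity output,*
$$\theta_0=\mu,\qquad\theta_j=\gamma_d^{\,j-1}\,\frac{j\gamma_p+\sigma\mu\gamma_d}{\sigma-j}\quad(1\le j<\sigma).$$
*At a double root the coefficients with $i>\sigma$ vanish, except that $c_{\sigma+1}=\gamma_d^{\,\sigma-1}$ for the velocity output.*

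*Proof.* 1) By (5) and Proposition 1,
$$P=\sum_{k,l\in\mathcal N_{obsv}}(Q_k\mathbf w_0)^*\Big[\int_0^\infty H_k(t)^*\nu^{kl}H_l(t)\,dt\Big]Q_l\mathbf w_0,$$
and every integral converges. The bracket has the entries (7). Hence $P=(\tilde Q\mathbf w_0)^*\Psi\,\tilde Q\mathbf w_0=\operatorname{tr}(\Sigma_Q\Psi)$.

2) Define the coefficients by the Laurent expansion
$$h^{(k)}_\sigma(\mu+u)=(-1)^{\sigma-1}\sum_{i\ge1}c^{(k)}_i(\mu,\sigma)\,u^{\,i-1-M}. \tag{11}$$
Apply (6) to $G=h^{(k)\dagger}_\sigma$ and $F=h^{(l)}_\kappa$, with $\Gamma$ enclosing all $\bar\mu$ and $\rho$. The sum $z+s$ does not vanish for $z,s$ on or inside $\Gamma$. By the residue theorem in each variable, each pair $(\mu,\rho)$ therefore contributes the coefficient of $u_1^{-1}u_2^{-1}$ in the integrand at $z=\bar\mu+u_1$, $s=\rho+u_2$. There,
$$\frac{-1}{z+s}=\sum_{i,j\ge0}(-1)^{i+j+1}\binom{i+j}{i}\frac{u_1^iu_2^j}{(\bar\mu+\rho)^{i+j+1}}. \tag{12}$$
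The $\zeta$-th term of $G$ and the $\eta$-th term of $F$ select $i=M-\zeta$ and $j=N-\eta$ in (12). For these values the signed binomial coefficient is $(-1)^{M+N}\Phi_{\zeta\eta}(M,N)$. The two expansions (11) supply the sign $(-1)^{\sigma+\kappa}$, and (8) follows.

3) By (4) and (11),
$$\sum_{i\ge1}c_iu^{i-1}=\Big[r(\mu+u)\,(f(\mu)+\gamma_du)^{\sigma-1}\Big]\cdot\Big[\frac{u^{e_k}}{\chi_k(\mu+u)}\Big]^{\sigma}. \tag{13}$$
For $j<\sigma$, the coefficient of $u^j$ in the first factor is $\binom{\sigma-1}{j}\theta_jf(\mu)^{\sigma-1-j}$. When $r=1$, this is the binomial theorem. When $r=s$, multiply by $\mu+u$ and use, for $1\le j<\sigma$,
$$\binom{\sigma-1}{j-1}=\frac{j}{\sigma-j}\binom{\sigma-1}{j},\qquad \mu\gamma_d^{\,j}+\frac{j}{\sigma-j}\gamma_d^{\,j-1}f(\mu)=\theta_j .$$
This multiplication also produces one further term, $\gamma_d^{\,\sigma-1}u^\sigma$.

If $\mu$ is the only root, the second factor of (13) is $1$. This gives (9) and the stated values for $i>\sigma$. Otherwise the second factor is $(\mu-\mu'+u)^{-\sigma}$. Multiplying by its binomial series gives (10), because
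$$\binom{\sigma-1}{j}\binom{-\sigma}{i-1-j}=\frac{(-1)^{i-1-j}\,(\sigma+i-j-2)!}{j!\,(\sigma-1-j)!\,(i-1-j)!}=\tau(j,i). \qquad\blacksquare$$

**Remark 2.** The proof never divides by $\gamma_d$ or $f(\mu)$, and the leading coefficients in (11) may vanish. Zero gains and pole-zero cancellations are therefore covered.

The two theorems of [1] are now obtained by substitution.

### A. Single-Integrator Networks

**Corollary 1** ([1, Theorem 1])**.** *For network (1) under Assumption 2, $P=\operatorname{tr}(\Sigma_Q\Psi)$, and for $k,l\ge2$,*
$$\big\langle h^{(l)}_{b-a+1},h^{(k)}_{q-p+1}\big\rangle=\frac{(b-a+q-p)!}{(b-a)!\,(q-p)!}\cdot\frac{(-1)^{b-a+q-p}}{(\overline{\lambda_k}+\lambda_l)^{b-a+q-p+1}}.$$

*Proof.* $T$ is stable by Proposition 1. Here $\mu=-\lambda_k$, $\rho=-\lambda_l$ and $e_k=e_l=1$. By (9), $c_1=1$ and the other coefficients vanish. Only the term $\zeta=\eta=1$ remains in (8). $\blacksquare$

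### B. Double-Integrator Networks

**Corollary 2** ([1, Theorem 2])**.** *Consider network (2) with either output, under Assumptions 1 and 2. If $T$ is stable, then $P=\operatorname{tr}(\Sigma_Q\Psi)$. For Hurwitz $\chi_k,\chi_l$, the scalar products in (7) are given by (8)–(10), with $\sigma=q-p+1$, $\kappa=b-a+1$ and the following data.*

| Roots of $\chi_k$ | Roots of $\chi_l$ | $(M,N)$ | Sign in (8) | Number of pairs $(\mu,\rho)$ |
|---|---|---|---|---|
| distinct | distinct | $(\sigma,\kappa)$ | $1$ | 4 |
| distinct | repeated | $(\sigma,2\kappa)$ | $(-1)^{\kappa}$ | 2 |
| repeated | repeated | $(2\sigma,2\kappa)$ | $(-1)^{\sigma+\kappa}$ | 1 |
| repeated | distinct | $(2\sigma,\kappa)$ | $(-1)^{\sigma}$ | 2 |

*Proof.* Insert the values of $e_k$ and $e_l$ in Theorem 1. $\blacksquare$

The first three rows agree term by term with the three formulas of [1, Theorem 2]. There, $\kappa$ is called $\upsilon$, and the coefficients at two distinct roots are listed consecutively as $c^{(k)}_\zeta$ and $c^{(k)}_{\zeta+\sigma}$. Part 3 of Theorem 1 reproduces all the coefficients in the two appendix lemmas of [1].

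**Remark 3.** Stability is not written in the statement of [1, Theorem 2], but its proof integrates decaying exponentials. The hypothesis is no loss of generality. If $T$ is unstable, then $h^{(k)}_1$ is unstable for some observable $k$ by Proposition 1 and its proof, so the scalar product $\langle h^{(k)}_1,h^{(k)}_1\rangle$ diverges.

## V. Performance without the Closed-Loop Roots

Formula (8) changes its form when two roots merge. Summing over $\sigma$ and $\kappa$ inside (6) removes this feature.

For network (1), let $K(\lambda,\lambda')=1/(\lambda+\lambda')$. For network (2), let $a_0=k_p+\gamma_p\lambda$ and $a_1=k_d+\gamma_d\lambda$, and define $a_0',a_1'$ in the same way from $\lambda'$. Put
$$A=a_0a_1'+a_0'a_1,\qquad B=a_1+a_1',\qquad D=AB+(a_0-a_0')^2,$$
and let
$$K=B/D\ \text{ for the position output},\qquad K=A/D\ \text{ for the velocity output}. \tag{14}$$

**Theorem 2 (Generating Function).** *Let $\chi_k$ and $\chi_l$ be Hurwitz. Then the denominator of $K$ is nonzero at $(\overline{\lambda_k},\lambda_l)$, and for sufficiently small $\varepsilon,\varepsilon'\in\mathbb C$,*
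$$\sum_{\sigma,\kappa\ge1}\big\langle h^{(l)}_\kappa,h^{(k)}_\sigma\big\rangle\,\varepsilon^{\sigma-1}(\varepsilon')^{\kappa-1}=K(\overline{\lambda_k}+\varepsilon,\ \lambda_l+\varepsilon'). \tag{15}$$

*Proof.* Put $F_\lambda=r/(g^{-1}+\lambda f)$, $\lambda=\overline{\lambda_k}+\varepsilon$ and $\lambda'=\lambda_l+\varepsilon'$. Fix a circle $\Gamma$ in $\operatorname{Re}s<0$ around the roots of $\chi_k^\dagger$ and $\chi_l$. For small $\varepsilon,\varepsilon'$, the roots of the monic polynomials $g^{-1}+\lambda f$ and $g^{-1}+\lambda'f$ stay inside $\Gamma$. Moreover, the geometric series
$$F_\lambda=\sum_{\sigma\ge1}\varepsilon^{\sigma-1}h^{(k)\dagger}_\sigma,\qquad F_{\lambda'}=\sum_{\kappa\ge1}(\varepsilon')^{\kappa-1}h^{(l)}_\kappa$$
converge absolutely and uniformly on $\Gamma$. By (6), the left side of (15) equals $\int_0^\infty F_\lambda(t)F_{\lambda'}(t)\,dt$. For (1), this is $1/(\lambda+\lambda')$.

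For (2), let $x_1$ solve $\ddot x_1+a_1\dot x_1+a_0x_1=0$ with $x_1(0)=0$ and $\dot x_1(0)=1$. Let $x_2$ solve the same problem with primed coefficients. Both decay exponentially. The required integral is $X=\int_0^\infty x_1x_2\,dt$ for position and $V=\int_0^\infty\dot x_1\dot x_2\,dt$ for velocity. Put
$$Y=\int_0^\infty\dot x_1x_2\,dt=-\int_0^\infty x_1\dot x_2\,dt.$$
Integrating the derivatives of $\dot x_1x_2$, $x_1\dot x_2$ and $\dot x_1\dot x_2$ gives
$$V=a_0X+a_1Y,\qquad V=a_0'X-a_1'Y,\qquad BV+(a_0'-a_0)Y=1.$$
The first two equations yield $BY=(a_0'-a_0)X$ and $BV=AX$. Multiplying the third by $B$ then gives $DX=B$. Now $B\ne0$, since $-B$ is the sum of four roots with negative real parts. Hence $D\ne0$, $X=B/D$ and $V=A/D$. $\blacksquare$

The last step is the Sylvester equation computation used for real eigenvalues in [4] and [1, Section V], written out for complex parameters.

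### A. Diagonalizable Laplacian Matrices

**Corollary 3.** *If $L$ is diagonalizable and $T$ is stable, then $\Psi_{kl}=\nu^{kl}K(\overline{\lambda_k},\lambda_l)$ for all $k,l\in\mathcal N_{obsv}$.*

*Proof.* All blocks are scalar, so (7) involves only the constant term of (15). $\blacksquare$

This includes the double-integrator cross-terms for complex eigenvalues, which are not written out in [1, Theorem 4]. For $k=l$, write $k_p+\gamma_p\lambda_k=\alpha+\mathbf j\beta$ and $k_d+\gamma_d\lambda_k=\phi+\mathbf j\xi$ with $\alpha,\beta,\phi,\xi$ real. Then
$$B=2\phi,\qquad A=2(\alpha\phi+\beta\xi),\qquad D=4(\alpha\phi^2+\beta\xi\phi-\beta^2).$$
Thus (14) recovers the two diagonal formulas on which the double-integrator directionality results of [1] rest.

### B. Example: A Directed Path

The directed path on three nodes with unit weights has one Jordan block of size two, at $\lambda_2=1$. Consider (2) with the position output, $k_p=k_d=0$ and $\gamma_p,\gamma_d>0$. Modulo $\varepsilon^2$ and $(\varepsilon')^2$,
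$$K(1+\varepsilon,1+\varepsilon')\equiv\frac{(1-\varepsilon)(1-\varepsilon')}{2\gamma_p\gamma_d}+\frac{\varepsilon\varepsilon'}{4\gamma_d^3},$$
so that
$$\big\langle h^{(2)}_2,h^{(2)}_2\big\rangle=\frac1{2\gamma_p\gamma_d}+\frac1{4\gamma_d^3}. \tag{16}$$

For $(\gamma_p,\gamma_d)=(2,3)$, the roots are $-1$ and $-2$. By (10), $(c_1,c_2)$ equals $(-1,5)$ and $(-4,-5)$, respectively. Formula (8) gives $\frac{41}4+\frac{37}4-2\cdot\frac{262}{27}=\frac5{54}$.

For $(\gamma_p,\gamma_d)=(1,2)$, the root $-1$ is double, and $(c_1,c_2)=(-1,2)$ by (9). Formula (8) gives $\frac5{32}-\frac{20}{32}+\frac{24}{32}=\frac9{32}$. Both values agree with (16).

## VI. Conclusions

For stable single and double-integrator networks under the assumptions of [1], the closed-form performance formulas are expansions of one double contour integral. Expanding at the closed-loop roots gives the formulas of [1] with all their coefficients. The multiplicity of a root determines only the length of a sum and the presence of one binomial factor. Expanding in the Laplacian eigenvalues instead gives a rational generating function, which is valid for simple and repeated roots alike.
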